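# Communication-Optimal Design for Quantized Model Averaging in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL), local models are averaged over rate-limited links, and every requantization on the way adds distortion. This paper asks which link budgets allow averaging with relative distortion $\omega$, however the Gaussian data are allocated among $N$ data-holding nodes. For every network and every $\omega\le 1/\log(N+3)$, we determine this entire rate region within a universal constant factor, against all interactive protocols. The region is described by the cut-set condition and one further condition: for every ordering of the data-holding nodes, the links must simultaneously carry a unit flow from each node to its predecessors. Scalar Lloyd-Max quantizers on aggregation trees attain the region. For larger $\omega\le1/2$ our bounds differ by at most a factor $O(\log\log N)$. Adapting the number of levels removes this factor for the total traffic of every network in which all nodes hold data, and for the whole region when such a network is a tree.

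**Index Terms:** Decentralized federated learning, distortion accumulation, Lloyd-Max quantizer, rate region.

## I. Introduction

Training data are increasingly produced on devices whose links are much slower than their processors. Federated learning leaves the data on these devices and exchanges models instead [1]. In its centralized form a server averages the models. In DFL the average has to be formed by exchanges between neighbors [2].

Quantization is a standard way to lower the cost of these exchanges. The work in [3] used unbiased uniform quantization, and [4] combined compression with gossip. The number of levels was adapted during training in [5]. Chen, Liu, Chen and Wang [6] brought the Lloyd-Max (LM) quantizer [7], [8] to DFL. They adapted both the positions and the number of levels, aiming to reach a target loss with the fewest bits on each link. Their work raises the question studied here: how many bits does each link really need, and can LM quantizers achieve this number?

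Information theory gives partial answers. Su and El Gamal [9] formulated lossy averaging of Gaussian sources, solved the two-node case, and showed that the cut-set bound is tight within a factor of two on a star. Cascades were studied in [10], and computation time over noisy links in [11]. The work in [12] quantified distortion accumulation on trees. Its sum-rate bounds meet as the distortion tends to zero, but for equal variances its converse loses at least order $N\omega$ bits per node.

Related bounds come from complexity theory. Mean estimation in the blackboard model was treated in [13]. The coin-problem bounds of [14], [15] show that approximating a sum of $N$ random bits in $k$ streaming passes needs $\Omega((\log N)/k)$ bits of memory. The work in [16] aggregated sketches with a per-link cost logarithmic in the diameter. Topology-dependent bounds were derived from packings of cuts in [17].

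However, none of these results describes the feasible link budgets of a general network. A protocol may split traffic over many routes, code across them and interact without limit, so a bound for a path or a tree does not extend to it. Our contributions are as follows.

- **A lower bound for every network and all link prices:** Up to a lower-order correction, the priced traffic of any protocol is at least a constant times the worst-case cost of connecting each node to its nearest predecessor (Theorem 3).
- **The rate region within a constant factor:** For $\omega\le1/\log(N+3)$, three sets of budgets agree up to a universal factor: those feasible for some protocol, those feasible for LM quantizers on trees, and those satisfying the cut and flow conditions (Theorem 4).
- **Doubly-adaptive design for large distortion:** We determine the least total traffic for every $\omega\in(0,1)$, and the region of tree networks for every $\omega\le1/2$, within constant factors (Theorems 5 and 6).

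Section II gives the system model and Section III the design. Section IV proves its optimality, and Section V adapts the number of levels. Section VI discusses examples and limitations, and Section VII concludes.

### A. Notations

Logarithms have base two unless written $\ln$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal. For a node set $U$, $\partial U$ is the set of links with exactly one endpoint in $U$. We write $\lambda=\log(1/\omega)$.

## II. System Model

### A. Learning Problem

The network is a finite connected graph $G=(V,E)$. A set $W\subseteq V$ of $N\ge2$ *terminals* holds data, and the other nodes are relays. One terminal $o$ is the *root*. Terminal $v$ holds $X_v\sim\mathcal N(0,w_vI_d)$, independently of the others. We call $w\in\mathbb R_+^W$ the *allocation* and put $|w|=\sum_vw_v$. The root must estimate $S=\sum_vX_v$ with

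$$\mathbb E\|\hat S-S\|^2\le\omega\,d\,|w|.\tag{1}$$

This is the learning problem of [6] for the loss $f(x,\xi)=\frac12\|x-\xi\|^2$ and standard Gaussian samples. If $v$ holds $w_v$ samples with sum $X_v$, the optimal model is $S/|w|$. Condition (1) says that the expected excess training loss is at most $\omega$ times its value at the model $0$. An unknown population mean is treated in Section VI.

### B. Learning Strategy

A *protocol* has a finite schedule of slots, each assigned to a directed link. The message $M_t$ in slot $t$ is a binary string, possibly empty. It may depend on the sender's data, its private randomness, a public random string, and all earlier messages on the sender's links. Given the public string and the earlier messages on the same link, the possible values of $M_t$ form a prefix-free set.

The root computes $\hat S$ from everything it has seen. Gossip, error feedback, vector quantization and network coding are all allowed.

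**Definition 1 (Rate Region).** A budget vector $R\in\mathbb R_+^E$ belongs to $\mathcal R(\omega)$ if, for every allocation $w$, some protocol satisfies (1) and sends at most $dR_e$ expected bits over each link $e$, counting both directions.

The protocol may depend on $w$. The dimension $d\ge1$ is arbitrary, and none of our constants depends on it.

## III. LM-Tree Design

### A. LM Quantizer

An LM iteration assigns each input to its nearest level and then moves each level to the centroid of its bin. Neither step increases the distortion. The resulting quantizer is deterministic, so it is not unbiased for a fixed input. We use only the centroid property, together with the following version of Pierce's bound [18].

**Lemma 1 (Distortion of the LM Quantizer).** Let $\mathbb EY^4\le3\tau^2$, $s\ge2$ and $m=\lceil s/2\rceil$. Start from the at most $s$ levels $\pm\sqrt\tau\,k/(m-k)$, $0\le k<m$. After any positive number of LM iterations for the law of $Y$, the mean squared error is at most $116\tau/s^2$.

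*Proof:* The case $\tau=0$ is trivial, so take $\tau=1$. For $y\ge0$, let $u=y/(1+y)$ and $k=\lfloor mu\rfloor$. Then

$$0\le y-\frac{k}{m-k}=\frac{u-k/m}{(1-u)(1-k/m)}\le\frac{(1+y)^2}{m}.$$

By Minkowski's inequality, the initial error is at most $(1+3^{1/4})^4/m^2\le116/s^2$. ∎

### B. LM-Tree

**Definition 2 (LM-Tree).** An LM-tree consists of a tree on $W$ rooted at $o$ and, for each $v\ne o$, a path in $G$ from $v$ to its parent and an integer $s_v\ge2$. Let $T_v$ be the subtree of $v$. The LM-tree is *$\omega$-admissible* if

$$116\sum_{v\ne o:\ u\in T_v}s_v^{-2}\le\omega\qquad\text{for every }u\in W.\tag{2}$$

Its *load* on a link is the sum of $\lceil\log s_v\rceil$ over the paths that use the link. The set $\mathcal T(\omega)$ consists of the vectors that dominate a convex combination of loads of $\omega$-admissible LM-trees.

**Algorithm 1: LM-Tree** (for each coordinate, from the leaves upward)

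1. Terminal $v$ adds $X_v$ to the values received from its children and obtains $Y_v$.
2. If $v\ne o$, it quantizes $Y_v$ to $\hat Y_v$ by Lemma 1, with $s=s_v$ and $\tau=\sum_{u\in T_v}w_u$. It sends the index to its parent along its path.
3. The root outputs $Y_o$.

**Theorem 1 (Distortion of LM-Tree).** $\mathcal T(\omega)\subseteq\mathcal R(\omega)$.

*Proof:* Fix a coordinate, and let $S_v$ be the sum of the data in $T_v$. Different subtrees are independent. By induction and the centroid property, $Y_v$ is the conditional mean of $S_v$ given $X_v$ and the children's indices, and $\hat Y_v$ is its conditional mean given the index of $v$. Jensen's inequality gives $\mathbb EY_v^4\le\mathbb ES_v^4=3\tau^2$, so Lemma 1 applies.

As in [12], orthogonality gives

$$\mathbb E(S_v-\hat Y_v)^2=\mathbb E(Y_v-\hat Y_v)^2+\sum_{u\text{ child of }v}\mathbb E(S_u-\hat Y_u)^2.$$

The final error is therefore at most $116\sum_{v\ne o}s_v^{-2}\sum_{u\in T_v}w_u\le\omega|w|$. A convex combination is realized by drawing the LM-tree with the public string. ∎

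**Remark 1 (Consensus).** The root can quantize $Y_o$ with $\min_vs_v$ levels and send the index down the tree. All terminals then hold the same model, and the distortion and the load at most double. Our lower bounds require an output only at the root.

## IV. Performance of LM-Tree

### A. Preliminaries

Give each link a price $\ell_e\ge0$, and let $\rho$ be the shortest-path distance for these prices. Let $\mathrm{mst}$ be the length of a minimum spanning tree of $(W,\rho)$, with edge lengths $\rho_f$ and mean edge length $\bar\rho=\mathrm{mst}/(N-1)$. Define

$$\Gamma=\max\sum_{k=1}^{N-1}\rho\big(v_k,\{v_0,\dots,v_{k-1}\}\big),\qquad \Delta=\sum_f\rho_f\log\log\Big(4+\frac{\rho_f}{\bar\rho}\Big).$$

The maximum is over all orderings $v_0=o,v_1,\dots,v_{N-1}$ of $W$, and $\Delta=0$ if $\mathrm{mst}=0$. The sum in $\Gamma$ is familiar from greedy online Steiner trees [19]. Note that

$$\mathrm{mst}\le\Delta\le\mathrm{mst}\cdot\log\log(N+3).\tag{3}$$

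In the farthest-first ordering [20], $v_k$ is a remaining terminal farthest from its predecessors. For $r>0$, let $P(r)$ consist of $o$ and the terminals chosen at distance at least $r$, and put $n(r)=|P(r)|-1$. The sets $P(r)$ are nested. Their points are pairwise at distance at least $r$, and every terminal is at distance less than $r$ from $P(r)$. Hence

$$\text{at most } n(r)+1 \text{ terminals can be pairwise at distance at least } 2r.\tag{4}$$

In any ordering, (4) applies to $o$ together with the terminals at distance at least $2r$ from their predecessors. This gives

$$\int_0^\infty n(r)\,dr\le\Gamma\le2\int_0^\infty n(r)\,dr.\tag{5}$$

Join two terminals when their distance is at most $t$, and let $\kappa(t)$ count the components that do not contain $o$. Kruskal's algorithm gives $\mathrm{mst}=\int_0^\infty\kappa(t)\,dt$.

**Definition 3 (Cut and Flow Conditions).** $R\in\mathcal F(\omega)$ if both of the following hold.

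1. *Cut condition:* $\sum_{e\in\partial U}R_e\ge\lambda/2$ whenever $U$ contains a terminal but not $o$.
2. *Flow condition:* For every ordering of $W$ starting with $o$, the capacities $R$ simultaneously support a fractional unit flow from each $v_k$, $k\ge1$, to the set $\{v_0,\dots,v_{k-1}\}$.

### B. Cost of LM-Tree

Put

$$\gamma=1+\frac{\log\log(N+3)}{\lambda}.$$

**Theorem 2 (Cost of LM-Tree).** For all prices $\ell$ and all $\omega\le1/2$, some $\omega$-admissible LM-tree has a load $R$ with

$$\ell\cdot R\le C(\gamma\lambda\,\mathrm{mst}+\Gamma).$$

*Proof:* See Appendix A. ∎

### C. Cost of Arbitrary Protocols

The first bound combines the cut-set argument [9] with the standard packing of cuts around terminals.

**Lemma 2 (Cut-Set Bound).** Every $R\in\mathcal R(\omega)$ satisfies the cut condition. The cut condition implies $\lambda\,\mathrm{mst}\le8\,\ell\cdot R$.

*Proof:* Put all the variance on one terminal $v\in U$. The Gaussian rate-distortion bound gives $I(X_v;\hat S)\ge d\lambda/2$. This information is at most the expected number of bits on $\partial U$.

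For $r>0$, take the $r$-neighborhoods in $G$ of the $\kappa(2r)$ components that avoid $o$. They are disjoint, and the cut condition applies to each. A link $e=uv$ can have $u$ inside one of them and $v$ outside it only if $\rho(u,W)\le r<\rho(u,W)+\ell_e$. Integration over $r$ gives $\lambda\,\mathrm{mst}/4\le2\,\ell\cdot R$. ∎

The next theorem is the main technical result.

**Theorem 3 (Accumulation Bound).** For every network, all prices $\ell$, every $\omega\in(0,1)$ and every $R\in\mathcal R(\omega)$,

$$\Gamma\le C\left(\frac{\ell\cdot R}{1-\omega}+\Delta\right).$$

*Proof:* See Appendix B. ∎

Each distance scale $r$ forces a cost of about $r\,n(r)$, and these costs add up to about $\Gamma$. The difficulty is that one message might serve many scales. We exclude this by building a single Lipschitz function whose level sets provide cuts at all scales. The cuts crossed by a message are then nested, and its conditional entropies telescope.

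### D. The Rate Region

**Theorem 4 (Rate Region of Model Averaging).** For every network and every $\omega\le1/2$:

1. If $R\in\mathcal R(\omega)$, then $C\gamma R\in\mathcal F(\omega)\cap\mathcal T(\omega)$.
2. If $R\in\mathcal F(\omega)$, then $C\gamma R\in\mathcal T(\omega)\subseteq\mathcal R(\omega)$.

In particular, if $\omega\le1/\log(N+3)$, the three regions agree up to a universal constant factor, and for all prices

$$\inf_{R\in\mathcal R(\omega)}\ell\cdot R=\Theta\Big(\mathrm{mst}\cdot\log\frac1\omega+\Gamma\Big).\tag{6}$$

*Proof:* Loads are nonnegative integer vectors, so only finitely many are minimal. Thus $\mathcal T(\omega)$ is closed, convex and upward closed. By separation, $R\in\mathcal T(\omega)$ if for every $\ell\ge0$ some admissible LM-tree costs at most $\ell\cdot R$. Likewise, the flow condition is equivalent to $\ell\cdot R\ge\Gamma$ for all $\ell\ge0$.

For $R\in\mathcal R(\omega)$, Lemma 2, Theorem 3 and (3) give

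$$\lambda\,\mathrm{mst}\le8\,\ell\cdot R,\qquad \Gamma\le C\gamma\,\ell\cdot R.$$

Hence $C\gamma R\in\mathcal F(\omega)$. Both inequalities also hold for $R\in\mathcal F(\omega)$. In either case, Theorem 2 supplies an LM-tree of cost at most $C\gamma\,\ell\cdot R$. Finally, $\gamma\le2$ when $\omega\le1/\log(N+3)$. ∎

**Remark 2 (Influence of the Cost Measure).** Since Theorem 4 compares regions, it covers every monotone, positively homogeneous cost of the budgets. One example is the number of bits on the busiest link, which corresponds to the per-link measure of [6]. Another is the transmission time $d\max_eR_e/b_e$ under bandwidths $b_e$. For each such cost and $\omega\le1/\log(N+3)$, interaction, vector quantization and network coding gain at most a constant factor over Algorithm 1.

## V. Doubly-Adaptive LM-Tree

The construction behind Theorem 2 uses the same number of levels at every terminal. We now vary this number as well, following the idea of [5], [6]. Throughout this section $W=V$.

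Let $h_v$ be the number of nodes on a longest downward path from $v$, and set

$$s_v=\lceil14\,h_v/\sqrt\omega\rceil.\tag{7}$$

The numbers $h_v$ increase strictly toward the root, so the number of levels ascends. Condition (2) holds because $116\pi^2/6<14^2$. Write $\Gamma(G)$ for $\Gamma$ with unit prices.

**Theorem 5 (Total Traffic).** For every connected graph and every $\omega\in(0,1)$,

$$\inf_{R\in\mathcal R(\omega)}\sum_eR_e=\Theta\Big((1-\omega)\,\Gamma(G)+N\log\frac1\omega\Big).$$

For $\omega\le1/2$, this order is attained by (7) on a single spanning tree of $G$.

*Proof:* See Appendix C. ∎

**Theorem 6 (Tree Networks).** Let $G$ be a tree of depth $H$, and let $\omega\le1/2$. Then $R\in\mathcal R(\omega)$ implies $CR\in\mathcal T(\omega)$. The least feasible common budget for all links is $\Theta(\log(H/\omega))$.

*Proof:* Fix a path to the root, and let $R_{(k)}$ be the $k$-th smallest budget on it. Give price one to its $k$ links of smallest budget and price zero to all other links. Apply Theorem 3 with $o$ and the far endpoints of these links as the only terminals.

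The terminals form the metric $\{0,1,\dots,k\}$, so $\Gamma\ge ck\log(k+1)$ by (4) and (5), and $\Delta\le2k$. Also $\ell\cdot R\le kR_{(k)}$ and $R_{(k)}\ge\lambda/2\ge1/2$. Together these give $R_{(k)}\ge c\log(k/\omega)$.

Now use $G$ itself as the LM-tree, with $2^{\lceil CR_e\rceil}$ levels on link $e$. For large $C$, the link with the $k$-th smallest budget on any root path gets at least $(k/\omega)^5$ levels, so (2) holds. The load is at most $(C+2)R$.

For a common budget, $k=H$ gives the lower bound, and $s_v=\lceil\sqrt{116H/\omega}\rceil$ gives the upper bound. ∎

## VI. Examples and Discussion

### A. Impact of Network Topology

Take $W=V$ and $\omega\le1/2$. For $1\le r\le N/2$, a ring has $n(r)=\Theta(N/r)$. A square grid has $n(r)=O(N/r^2)$, and a complete binary tree has $n(r)=O(N2^{-cr})$. Table I follows from (5) and Theorem 5.

**Table I. Least total number of bits per coordinate**

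| Network | $\Gamma(G)$ | Total traffic |
|---|---|---|
| Ring | $\Theta(N\log N)$ | $\Theta(N\log(N/\omega))$ |
| Square grid | $\Theta(N)$ | $\Theta(N\log(1/\omega))$ |
| Complete binary tree | $\Theta(N)$ | $\Theta(N\log(1/\omega))$ |

On a ring, the topology used in the experiments of [6], the cut condition is met by $O(\lambda)$ bits per link. Every protocol nevertheless needs $\Omega(\log N)$ bits per link on average.

### B. Unknown Mean

**Corollary 1 (Cost of Linear Speedup).** Let $X_v\sim\mathcal N(w_v\theta,w_vI_d)$ and $A\ge1$. Suppose that for every $w\ne0$ some protocol respects the budgets $R$ and estimates $\theta$ with mean squared error at most $Ad/|w|$, for all $\theta\in[-1,1]^d$. Then $R\in\mathcal R(1-1/(2A))$. For $W=V$, it follows that $\sum_eR_e\ge c\,\Gamma(G)/A$.

*Proof:* Let $\mathcal V$ be everything the root sees. The trace of its Fisher information is

$$g_\theta=\mathbb E_\theta\big\|\mathbb E_\theta[S-|w|\theta\mid\mathcal V]\big\|^2.$$

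The van Trees inequality [21], with prior $\prod_i\cos^2(\pi\theta_i/2)$, states that the worst-case error is at least $d^2/(\sup_\theta g_\theta+\pi^2d)$. After replacing $w$ by a large multiple, some $\theta$ therefore has $g_\theta\ge d|w|/(2A)$.

Given centered data, the terminals rescale them, add $w_v\theta$ and run this protocol. The root outputs the conditional mean of the centered sum. ∎

### C. Limitations

Formula (6) needs a restriction on $\omega$. Take a complete binary tree of depth $H$ with $W=V$, price $2^{-i}$ at depth $i$, and $\omega=1/2$. Then $\mathrm{mst}$ and $\Gamma$ are $\Theta(H)$. However, $\ell\cdot R$ is the average total budget of a root-to-leaf path, which is $\Omega(H\log H)$ by the proof of Theorem 6.

We have not decided whether $\mathcal R(\omega)$ and $\mathcal T(\omega)$ agree up to a constant on all networks when $\omega$ is constant. Our region concerns the worst allocation, and a particular allocation may need less. The model is Gaussian and ignores latency. The constant in Theorem 3 is very large and has not been optimized.

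## VII. Conclusion

We have determined, within a constant factor, which link budgets support model averaging on an arbitrary network when $\omega\le1/\log(N+3)$. Distortion accumulation adds a flow condition to the cut-set bound, and interaction does not remove it. Scalar LM quantizers on trees attain the resulting region. When all nodes hold data, an ascending number of levels also attains the least order of total traffic at every distortion.

## Appendix A: Proof of Theorem 2

We may assume $\mathrm{mst}>0$. For each integer $Q\ge2$, we build a tree on $W$ with

$$\text{depth}\le Q(\log N+3),\qquad\text{length}\le2\,\mathrm{mst}+4\Gamma/\ln Q.\tag{8}$$

Worst-case tradeoffs between depth and length appear in [22]. The bound (8) depends on the given metric.

Let $r_i=Q^{i+u}\,\mathrm{mst}/N$ for $i\ge0$. By averaging over $u\in[-1,0]$ and using (5), we can choose $u$ so that

$$\sum_ir_in(r_i)\le\Gamma/\ln Q.$$

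Attach each terminal outside $P(r_0)$ to its nearest point of $P(r_0)$. This adds length at most $\mathrm{mst}$.

For each $i$, take a shortest forest on $P(r_i)$ that connects every point to $P(r_{i+1})$. Its length is $\int_0^{r_{i+1}}f(t)\,dt$, where $f(t)$ counts the components of $P(r_i)$ at threshold $t$ that miss $P(r_{i+1})$. Clearly $f(t)\le n(r_i)$. Moving each terminal to its nearest point of $P(r_i)$ shows that $f(t)\le\kappa(t-2r_i)$ for $t\ge2r_i$. The forest therefore has length at most

$$3r_in(r_i)+\int_{r_i}^{r_{i+1}}\kappa(t)\,dt.$$

While this forest has depth greater than $Q$, take a deepest node and its ancestor $Q-1$ steps above. Reattach that ancestor directly to its nearest point of $P(r_{i+1})$. Each step costs at most $Qr_i$ and moves at least $Q$ nodes that never move again. The added length is thus at most $r_in(r_i)$.

At most $\log N+2$ of the forests have an edge, because $P(r)=\{o\}$ for $r>\mathrm{mst}$. Their union, with the initial attachments, satisfies (8).

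Take $Q=\lceil\log(N+3)/\omega\rceil$, route along shortest paths, and set every $s_v$ to $\lceil\sqrt{116Q(\log N+3)/\omega}\rceil$. Then (2) holds, $\lceil\log s_v\rceil\le C\gamma\lambda$, and $\log Q\ge\gamma\lambda$. Multiplying the length in (8) by $\lceil\log s_v\rceil$ proves the theorem. ∎

## Appendix B: Proof of Theorem 3

We construct small sets called cells, bound the information that leaves them, and choose a hard allocation. The last subsection combines these steps.

### A. Preliminaries of Proof

Put $K=2^{21}$ and $m_j=K^{j+1}$ for $j\ge0$. Both sides of Theorem 3 are continuous and homogeneous in $\ell$. We may therefore assume that every $\ell_e$ is a positive integer multiple of $K^7$.

Replace each link $e$ by a path of $\ell_e$ unit links whose new nodes forward messages. From now on $G$ denotes this subdivided graph. Distances between terminals are unchanged and are at least $K^7$. A protocol with budgets $R$ becomes one whose expected total traffic is at most $d\,\ell\cdot R$ bits.

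Fix the public string, and let $B$ be the expected total traffic given this string. We will prove an inequality that can be averaged over the string. We use the following notation.

- $X_U$ is the data in $U$, and $\Xi_U$ is the data and private randomness in $U$.
- $\Pi_U$ is the transcript on $\partial U$, and $\Pi_U^t$ is its part before slot $t$.
- $\mathcal V$ is everything the root sees.
- $h_t(U)=H(M_t\mid\Pi_U^t)$ if the sender of $M_t$ is in $U$, and $h_t(U)=0$ otherwise.

**Lemma 3 (Cut Transcripts).**

1. If $A\subseteq U'\subseteq U$, then $I(X_A;\Pi_U)\le I(X_A;\Pi_{U'})$.
2. If $M_t$ enters $U$ and $A\subseteq U$, then $I(X_A;M_t\mid\Pi_U^t)=0$.
3. If $M_t$ leaves $U$, $U'\subseteq U$ and $A\subseteq U\setminus U'$, then
$$0\le I(X_A;M_t\mid\Pi_U^t)\le h_t(U)-h_t(U'),\qquad h_t(U)\le\mathbb E|M_t|.$$
4. Let $Y$ be a linear function of $X_U$, and let $Z=\mathbb E[Y\mid\Pi_U]$. If $o\notin U$, then $\mathbb E[Y\mid\mathcal V]=\mathbb E[Z\mid\mathcal V]$. If $Y',Z'$ are defined in the same way for a set disjoint from $U$, then $\mathbb E\langle Z,Z'\rangle=0$.

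*Proof:* The event $\Pi_U^t=\pi$ occurs exactly when each side, fed the incoming messages of $\pi$, produces the outgoing messages of $\pi$. It is thus the intersection of an event about $\Xi_U$ and an event about $\Xi_{V\setminus U}$. These two variables are therefore independent given $\Pi_U^t$. Moreover, everything that one side knows before slot $t$ is determined by its own $\Xi$ and $\Pi_U^t$. The same facts hold for the complete transcript.

Statement 2 follows at once. Statement 1 follows because $\Pi_U$ is a function of $(\Pi_{U'},\Xi_{V\setminus U'})$.

In statement 3, the information bound is trivial if the sender is outside $U'$. If the sender is in $U'$, then

$$H(M_t\mid\Pi_U^t,X_A)\ge H(M_t\mid\Pi_{U'}^t,\Xi_{V\setminus U'})=h_t(U').$$

The bound on $h_t(U)$ holds because $\Pi_U^t$ contains the history of the link of $M_t$, and the code is prefix-free.

For statement 4, conditional independence gives $Z=\mathbb E[Y\mid\Pi_U,\Xi_{V\setminus U}]$. Both $\mathcal V$ and $Z'$ are functions of these conditioning variables. This proves the first claim and shows that $\mathbb E\langle Z,Z'\rangle=\mathbb E\langle Y,Z'\rangle$. The same identity for $Z'$ gives $\mathbb E\langle Y,Z'\rangle=\mathbb E\langle Y,Y'\rangle=0$. ∎

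### B. Construction of Cells

Let $\psi(u)=\rho(u,W)$. Given $\varphi:V\to\mathbb R$ and a terminal $x$, define the *cell* $U_j(x)$ as the component of $x$ in the subgraph induced by

$$\{u:\ \psi(u)\le m_j,\ |\varphi(u)-\varphi(x)|\le m_j\}.$$

Cells increase with $j$ and eventually equal $V$. For $j\le5$, the only terminal in $U_j(x)$ is $x$. Since $K\ge3$,

$$U_j(x)\cap U_j(y)\ne\emptyset\quad\Longrightarrow\quad U_j(y)\subseteq U_{j+1}(x).\tag{9}$$

Call $A_j\subseteq W$ a *$j$-packing* if the cells $U_j(x)$, $x\in A_j$, are pairwise disjoint and avoid $o$.

**Lemma 4 (Many Cells).** There is a function $\varphi$ that changes by at most $K$ along each link, together with $j$-packings $A_j$, such that $\Gamma\le C\sum_jm_j|A_j|$.

*Proof:* *Step 1: a function for each scale.* Let $\Omega_j$ be the subgraph induced by $\{\psi\le2m_j\}$, and let $\rho_j$ be the distance within it. We define integer-valued functions $\varphi_j$ on $\Omega_j$ that change by at most one along its links. Set $\varphi_j=0$ when $m_j$ exceeds the diameter of $G$, and proceed downward in $j$.

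Write $r=m_{j+1}$. For $x\in P(r)\setminus\{o\}$, let $D_x=\{u:\rho_j(x,u)\le r/8\}$. These sets are disjoint. Call $x$ *open* if some node has $\rho_j(x,u)=r/8$.

If $x$ is open and $|\varphi_{j+1}-\varphi_{j+1}(x)|<r/32$ throughout $D_x$, put

$$\varphi_j(u)=\min\{\varphi_{j+1}(u),\ \varphi_{j+1}(x)-r/16+\rho_j(x,u)\},\qquad u\in D_x.$$

Everywhere else in $\Omega_j$, put $\varphi_j=\varphi_{j+1}$.

The modification lowers the value at $x$ by $r/16$. It does not affect nodes at $\rho_j$-distance $r/8$ from $x$, so $\varphi_j$ still changes by at most one along links. Also $|\varphi_j-\varphi_{j+1}|\le r/16$. For every open $x$, whether modified or not, the values of $\varphi_j$ on $D_x$ now span an interval of length at least $r/32$.

*Step 2: one function for all scales.* Let $\chi_j=\min\{1,\max\{0,2-\psi/m_j\}\}$, which vanishes outside $\Omega_j$, and put

$$\varphi=\sum_{j\ge0}\chi_j\,(\varphi_j-\varphi_{j+1}).$$

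For a link, take the least $j$ such that both endpoints lie in $\Omega_j$. At both endpoints, $\chi_i=0$ for $i<j$ and $\chi_i=1$ for $i>j$. Hence $\varphi=\varphi_{j+1}+\chi_j(\varphi_j-\varphi_{j+1})$ there, and $\varphi$ changes along the link by at most $1+2+K/16\le K$. Furthermore,

$$|\varphi-\varphi_j|\le\sum_{i<j}m_{i+1}/16\le m_j/8\qquad\text{on }\{\psi\le m_j\}.\tag{10}$$

*Step 3: counting cells.* Fix $j$, and write $m=m_j$, $r=Km$ and $q=2^{12}$. Call $x\in P(r)\setminus\{o\}$ *good* if some cell $U_j(y)$ lies entirely at distance less than $r/2$ from $x$. Choosing one such $y$ for each good $x$ gives a $j$-packing $A_j$. If $x$ is not open, then $U_j(x)\subseteq D_x$, so $x$ is good.

Suppose $x$ is not good. Then it is open. Since $D_x$ is connected and $16qm=r/32$, it contains $q$ nodes whose $\varphi_j$-values are $16m$ apart. Let $y_1,\dots,y_q$ be their nearest terminals. A shortest path to a nearest terminal stays in $\Omega_j$. Thus the $y_i$ lie within $r/4$ of $x$, and their $\varphi_j$-values differ pairwise by at least $12m$.

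Each $U_j(y_i)$ is connected and reaches distance $r/2$ from $x$. It therefore contains a node at distance $r/4+4lm$ from $x$ for each $0\le l<q$. Let $z_{il}$ be a nearest terminal of that node. It is within distance $m$ of the node, and (10) gives $|\varphi_j(z_{il})-\varphi_j(y_i)|\le3m$.

These $q^2$ terminals are pairwise at distance at least $2m$. For equal $i$, their distances from $x$ differ by at least $2m$. For different $i$, their $\varphi_j$-values differ by at least $6m$, whereas a path shorter than $2m$ between two terminals would lie in $\Omega_j$.All $z_{il}$ lie within $r/3$ of $x$, so terminals obtained from different $x$ are also at least $2m$ apart. By (4), at most $2n(m)/q^2$ points are not good. Thus

$$|A_j|\ge n(m_{j+1})-2n(m_j)/q^2.$$

Let $\Sigma=\sum_{j\ge0}m_jn(m_j)$. Since $n(m_0)=n(m_1)=N-1$,

$$\sum_jm_{j+1}|A_j|\ge\Big(1-\frac1K-\frac{2K}{q^2}\Big)\Sigma\ge\frac\Sigma2.$$

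Finally, $\Gamma\le4K\Sigma$ by (5) and the monotonicity of $n$. ∎

We fix this $\varphi$ for the rest of the proof.

### C. Information Leaving the Cells

For $j\ge1$, put $I(x,j)=I(X_{U_{j-1}(x)};\Pi_{U_j(x)})$. The next lemma adds this information over all scales. The idea of charging one message to inputs at many distances comes from the streaming bounds [14], [15].

**Lemma 5 (Additivity over Scales).** For every allocation, every protocol and any $j$-packings $A_j$,

$$\sum_{j\ge1}m_j\sum_{x\in A_j}I(x,j)\le2(K+2)B.$$

*Proof:* Let $\beta(b)$ be the expected traffic on $\partial\{\psi\le b\}$. Since $\psi$ changes by at most one along a link, $\int_0^\infty\beta(b)\,db\le B$. Choose $b_j\in[m_j/2,m_j]$ minimizing $\beta$. These intervals are disjoint, so $\sum_jm_j\beta(b_j)\le2B$.

For real $a$, define a slab and, for $j\ge1$, its core:

$$L_j(a)=\{a\le\varphi\le a+m_j,\ \psi\le b_j\},$$

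$$L_j^\circ(a)=\{a+m_{j-1}<\varphi<a+m_j-m_{j-1},\ \psi\le b_j\}.$$

Put $J_j(a)=I(X_{L_j^\circ(a)};\Pi_{L_j(a)})$.

Suppose $a+2m_{j-1}<\varphi(x)<a+m_j-2m_{j-1}$. For each $x$, such values of $a$ have measure at least $m_j/2$. The cell $U_{j-1}(x)$ then lies in the core. The component $U'$ of $x$ in the slab satisfies

$$U_{j-1}(x)\subseteq U'\subseteq U_j(x),\qquad \partial U'\subseteq\partial L_j(a).$$

By Lemma 3(1), $I(x,j)\le I(X_{U_{j-1}(x)};\Pi_{L_j(a)})$. Mutual information is superadditive over independent inputs, so

$$\frac{m_j}{2}\sum_{x\in A_j}I(x,j)\le\int J_j(a)\,da.\tag{11}$$

Expand $J_j(a)$ over the slots by the chain rule. By Lemma 3(2), only messages leaving the slab contribute. Consider such a message $M_t$, sent from $u$ to $v$.

If $\psi(v)>b_j$, bound its contribution by $\mathbb E|M_t|$. The sender lies in the slab for a set of $a$ of measure at most $m_j$. All such terms contribute at most $\sum_jm_j\beta(b_j)\le2B$ to $\sum_j\int J_j$.

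Otherwise, suppose $\varphi(v)>z:=a+m_j$, so that $z\in[\varphi(u),\varphi(v))$. For fixed $z$, the sets $L_i(z-m_i)$ increase with $i$ and never contain $v$. Moreover, $L_{j-1}(z-m_{j-1})$ is disjoint from $L_j^\circ(z-m_j)$. By Lemma 3(3), the contribution is at most

$$h_t(L_j(z-m_j))-h_t(L_{j-1}(z-m_{j-1})).$$

These differences are nonnegative for all $j$, and their sum is at most $\mathbb E|M_t|$. Integration over $z$ gives at most $K\,\mathbb E|M_t|$.

The case $\varphi(v)<a$ is symmetric, and the sign of $\varphi(v)-\varphi(u)$ allows only one of these two cases for a given message. Hence $\sum_j\int J_j\le(K+2)B$, and (11) completes the proof. ∎

### D. A Hard Allocation

We choose the allocation by a balance condition in the spirit of majorizing measures [23]. Set $w_o=0$, and define

$$\sigma_j(v)=\begin{cases}\sum_{u\in W\cap U_j(v)}w_u,&o\notin U_j(v),\\ \infty,&o\in U_j(v),\end{cases}\qquad \alpha_j(v)=\frac{m_j}{\sigma_j(v)}.$$

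Only finitely many $\alpha_j(v)$ are nonzero, and $\sigma_j(v)\ge\sigma_0(v)=w_v$ for $v\ne o$. The map $w_v\mapsto w_v\sum_j\alpha_j(v)$ is therefore a continuous self-map of $[m_0,M]^{N-1}$ for large $M$. By Brouwer's theorem it has a fixed point. We fix this allocation, which depends only on the network and the prices. It satisfies

$$\sum_{j\ge0}\alpha_j(v)=1\qquad\text{for every terminal }v\ne o.\tag{12}$$

In particular, $\sigma_j(v)\ge m_j$.

**Lemma 6 (Mass of the Allocation).** $\Gamma\le C(|w|+\Delta)$.

*Proof:* Call $(y,i)$ *doubling* if $\sigma_{i+1}(y)\le K^4\sigma_i(y)<\infty$. Let $N_i$ be the largest size of an $i$-packing of terminals $y$ for which $(y,i)$ is doubling. By (9), $\sigma_i(v)\le\sigma_{i+1}(y)$ for terminals $v\in U_i(y)$. Hence (12) gives

$$|w|=\sum_im_i\sum_{v\ne o}\frac{w_v}{\sigma_i(v)}\ge K^{-4}\sum_im_iN_i.\tag{13}$$

We now bound $\sum_jm_j|A_j|$ for the packings of Lemma 4. Let $j_0$ be least with $m_{j_0}\ge\bar\rho$. Since $|A_j|\le N-1$, the indices $j<j_0+10$ contribute at most $C\,\mathrm{mst}\le C\Delta$.

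For $j=j_0+p$ with $p\ge10$, put $k_j=\lceil\log p\rceil$ and $i_j=j-1-k_j$. Then $i_j\ge j_0+p/2$. Call an edge $f$ of the minimum spanning tree *long at scale $j$* if $\rho_f>m_{i_j}$. Divide $A_j$ into three classes.

*Class 1: $\sigma_j(x)>K^{k_j}m_{j-1}$.* The cells are disjoint, so this class contributes at most $K^{1-k_j}|w|$ to $m_j|A_j|$. The sum over $j$ is at most $C|w|$, because $K^{-k_j}\le p^{-2}$.

*Class 2: the long edges with an endpoint in $U_j(x)$ satisfy $\sum_f\min\{\rho_f,m_j\}\ge m_{j-1}/(4K)$.* Each edge has two endpoints, so this class contributes at most

$$8K^2\sum_{f\text{ long at scale }j}\min\{\rho_f,m_j\}.$$

Fix $f$, and let $j_f$ be least with $m_{j_f}\ge\rho_f$. Its terms with $j<j_f$ sum to at most $2\rho_f$. If $j\ge j_f$ and $f$ is long at scale $j$, then $p<2(j_f-j_0)$ and $j\le j_f+k_j$. Since $j_f-j_0<1+\log_K(\rho_f/\bar\rho)$, there are at most $C\log\log(4+\rho_f/\bar\rho)$ such indices. Class 2 therefore contributes at most $C\Delta$ in total.

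*Class 3: all other $x$.* Walk from $x$ toward $o$ in the minimum spanning tree, replacing each edge by a shortest path in $G$. Stop at the first node $z$ outside $U_{j-1}(x)$.

Each tree edge entered so far starts at a terminal of $U_{j-1}(x)$. The long ones have total length less than $m_{j-1}/(4K)$, and all have length at most $m_{j-1}$. Thus $\psi(z)\le m_{j-1}$, which forces $|\varphi(z)-\varphi(x)|>m_{j-1}$.

For each such edge $f$, with starting terminal $y$, take the interval of radius $K\rho_f$ around $\varphi(y)$. Their union is an interval of length greater than $m_{j-1}$. The long edges cover less than $m_{j-1}/2$ of it. Hence the set $F$ of reals within $Km_{i_j}$ of some $\varphi(y)$, $y\in W\cap U_{j-1}(x)$, has measure at least $m_{j-1}/2$.

Every such $y$ satisfies $U_{j-1}(y)\subseteq U_j(x)$, so

$$\sigma_{j-1}(y)\le K^{k_j}m_{j-1}=K^{2k_j}m_{i_j}\le K^{2k_j}\sigma_{i_j}(y).$$

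Therefore $(y,i)$ is doubling for at least half of the $k_j$ indices $i\in[i_j,j-2]$. Define $F_i$ like $F$, using only the $y$ for which $(y,i)$ is doubling. Then $\sum_i|F_i|\ge k_jm_{j-1}/4$.

For each $i$, choose a maximal set of these $y$ whose $\varphi$-values are more than $2m_i$ apart. The intervals of radius $(K+2)m_i$ around the chosen values cover $F_i$, so at least $|F_i|/(4Km_i)$ terminals are chosen. Their cells $U_i(y)$ are disjoint and lie in $U_j(x)$. Summing over $x$, Class 3 contributes at most

$$\frac{16K^2}{k_j}\sum_{i=i_j}^{j-2}m_iN_i$$

to $m_j|A_j|$.

Fix $i$, and consider the indices $j$ with $i_j\le i\le j-2$. Their values of $p$ lie between $i-j_0$ and $2(i-j_0)$, so their $k_j$ differ by at most one. Their number is at most the largest of these $k_j$. Thus $\sum_j1/k_j\le2$ over these indices, and by (13) Class 3 contributes at most $C|w|$ in total.

Adding the three classes and applying Lemma 4 proves the claim. ∎

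### E. Proof

We show that, for the allocation (12), every protocol satisfies

$$\mathbb E\|\mathbb E[S\mid\mathcal V]\|^2\le CB.\tag{14}$$

For terminals $v\ne o$ and $j\ge1$, put

$$\mu(v,j)=\frac{m_jw_v}{\sigma_{j+2}(v)^2}.$$

We use only the finitely many pairs with $\mu(v,j)>0$. Their cells $U_j(v)$ avoid $o$.

*Step 1: the cells cover every terminal.* For $u\in W\setminus\{o\}$, let $a(u)$ be the sum of $\mu(v,j)$ over the pairs with $u\in U_{j-1}(v)$. If $v\in U_i(u)$, then (9) gives $u\in U_{i+1}(v)$ and $U_{i+4}(v)\subseteq U_{i+5}(u)$. Take $j=i+2$ and sum over the $i$ with $\alpha_{i+5}(u)>0$. By the Cauchy-Schwarz inequality and (12),

$$a(u)\ge\sum_i\frac{m_{i+2}\sigma_i(u)}{\sigma_{i+5}(u)^2}=K^{-8}\sum_i\frac{\alpha_{i+5}(u)^2}{\alpha_i(u)}\ge K^{-8}\Big(\sum_{i\ge5}\alpha_i(u)\Big)^2.$$

For $i\le5$ we have $\alpha_i(u)=m_i/w_u$, so $\sum_{i<5}\alpha_i(u)\le\alpha_5(u)$. Hence $a(u)\ge K^{-8}/4$.

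Define

$$Y_{v,j}=\sum_{u\in W\cap U_{j-1}(v)}\frac{X_u}{a(u)},\qquad Z_{v,j}=\mathbb E[Y_{v,j}\mid\Pi_{U_j(v)}].$$

Then $S=\sum\mu(v,j)Y_{v,j}$. By Lemma 3(4) and Jensen's inequality,

$$\mathbb E\|\mathbb E[S\mid\mathcal V]\|^2\le\mathbb E\Big\|\sum\mu(v,j)Z_{v,j}\Big\|^2.\tag{15}$$

*Step 2: the cells have bounded overlap.* Fix $(v,j)$ and $i\ge j$. If $U_i(v')$ meets $U_j(v)$, then (9) gives $v'\in U_{i+1}(v)\subseteq U_{i+2}(v')$. The sum of $\mu(v',i)$ over such $v'$ is therefore at most $m_i/\sigma_{i+1}(v)\le\alpha_{i+1}(v)$. By (12), the sum over all $i\ge j$ is at most one, including the term $\mu(v,j)$ itself.

Process the pairs in order of decreasing $j$. We can then assign to each pair a measurable subset of $[0,1]$ of measure $\mu(v,j)$, so that pairs with intersecting cells get disjoint subsets.

For $\xi\in[0,1]$, let $Z(\xi)$ be the sum of the $Z_{v,j}$ whose subsets contain $\xi$. These summands are orthogonal by Lemma 3(4). Since $\sum\mu(v,j)Z_{v,j}=\int_0^1Z(\xi)\,d\xi$, Jensen's inequality gives

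$$\mathbb E\Big\|\sum\mu(v,j)Z_{v,j}\Big\|^2\le\sum\mu(v,j)\,\mathbb E\|Z_{v,j}\|^2.\tag{16}$$

*Step 3: variance costs information.* The vector $Y_{v,j}$ has law $\mathcal N(0,\tau I_d)$ with $\tau\le C\sigma_{j-1}(v)$. The Gaussian rate-distortion bound gives

$$\mathbb E\|Z_{v,j}\|^2\le d\tau\big(1-2^{-2I(v,j)/d}\big)\le C\sigma_{j-1}(v)\,I(v,j).$$

The right side of (16) is thus at most

$$C\sum_{j\ge1}m_j\sum_{v\ne o}\frac{w_v}{\sigma_{j+1}(v)}\,I(v,j).\tag{17}$$

Give the terminals $v\ne o$ independent exponential clocks with rates $w_v$. Let $A_j'$ consist of those $v$ with $o\notin U_{j+1}(v)$ whose clock rings first among the terminals of $U_{j+1}(v)$. Then $\Pr(v\in A_j')=w_v/\sigma_{j+1}(v)$.

If $U_j(v)$ and $U_j(v')$ meet, each of $v,v'$ lies in the other's $(j+1)$-cell, so at most one is selected. Hence $A_j'$ is a $j$-packing. Taking expectations in Lemma 5 bounds (17) by $CB$. Together with (15) and (16), this proves (14).

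The root's mean squared error is at least $d|w|-\mathbb E\|\mathbb E[S\mid\mathcal V]\|^2$. Averaging (14) over the public string and using (1), we obtain

$$(1-\omega)\,d\,|w|\le C\,d\,\ell\cdot R.$$

Lemma 6 now gives Theorem 3. ∎

## Appendix C: Proof of Theorem 5

With unit prices, $\mathrm{mst}=N-1$ and $\Delta\le2N$. The lower bound follows from Lemma 2, Theorem 3 and $1-\omega\le\lambda$.

For the upper bound, grow a spanning tree from $H_0=\{o\}$. In step $k$, choose a node farthest from $H_{k-1}$, at distance $p_k$. Add a shortest path from it to $H_{k-1}$ to obtain $H_k$. Among the nearest attachment points, choose one that was added in the earliest step.

Suppose path $k'$ attaches to a node added in step $k\ge1$. By the tie-breaking rule, its far end is at distance greater than $p_{k'}$ from $H_{k-1}$. That distance is at most $p_k$, so $p_{k'}<p_k$. Every node $v$ added in step $k$ therefore has

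$$h_v\le p_k+(p_k-1)+\dots+1\le p_k^2.$$

For an integer $r\ge1$, mark $o$ and, on each path $k$, the nodes at distances $r,2r,\dots$ from $H_{k-1}$. The marked nodes are pairwise at distance at least $r$. By (4), $\sum_k\lfloor p_k/r\rfloor\le n(r/2)$. Summing over $r$ and using (5) gives

$$\frac12\sum_kp_k\ln(p_k+1)\le\sum_k\sum_{r\ge1}\Big\lfloor\frac{p_k}{r}\Big\rfloor\le2\Gamma(G).$$

Hence $\sum_{v\ne o}\ln h_v\le8\Gamma(G)$. For $\omega\le1/2$, rule (7) on this tree uses $O(\Gamma(G)+N\lambda)$ bits per coordinate.

For $\omega>1/2$, run the scheme for distortion $1/2$ with probability $2(1-\omega)$, and otherwise output zero. The distortion is at most $\omega$, and the expected cost is $O((1-\omega)(\Gamma(G)+N))$. ∎
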